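# The Least Reconstruction Error of High-Gain Multilayer LMSER Nets on Gaussian Patterns: A Sharp High-Rate Gap to Shannon's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu's LMSER net joins layers of sigmoid units by symmetric weights and reconstructs a pattern linearly from the first layer. We study its least error as the sigmoid gain tends to infinity. The pattern is Gaussian in $d$ dimensions, its covariance has determinant one and bounded condition number, and the first layer has $n=rd$ units. The stable states of a fixed architecture do no better than the best code of the form $Az$, $z\in\{\pm1\}^n$. The error of every such code is approached at the global energy minimum of a two-layer net, and by the dynamics of a three-layer net with thresholds and exponentially wide upper layers. Our main result is that the best such code has error*

$$4^{-r}\left(1+\frac{1+o(1)}{6r^3}\right)$$

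*per coordinate, where first $d$ and then $r$ tends to infinity. Here $4^{-r}$ is Shannon's bound. The lower bound holds in every dimension, for every encoder followed by a linear decoder. By comparison, one-layer sign nets on white patterns are known to have least error of order $1/r$. The results concern the best weights and make no claim about learning them.*

**Keywords**—Least MSE reconstruction, Top-down feedback, Binary autoencoder, Rate distortion, Fourth cumulant.

## 1. INTRODUCTION

Reconstruction is one of the oldest principles of self-organization. With linear units, the least mean square error (MSE) is attained on the principal subspace (Baldi & Hornik, 1989). Xu (1993) obtained the same solution from a net that uses one set of weights in both directions, trained by his Least Mean Square Error Reconstruction (LMSER) rule. His general proposal was a multilayer net of sigmoid units in which bottom-up and top-down signals settle to an equilibrium. He asked whether such a net can do more than one layer can, and his detailed analysis covered one layer.

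The question is unusual because the reconstruction is read linearly from the *first* layer. Upper layers cannot improve the decoder. They can only influence which state the first layer takes.

For one layer of saturated units the answer is known. Shevchenko, Kögler, Hassani and Mondelli (2023) studied $A\,\mathrm{sign}(Bx)$ on white Gaussian patterns, with $r$ units per coordinate. In high dimension its least error per coordinate is $1-2r/\pi$ for $r\le1$, and

$$\frac{\pi/2-1}{r+\pi/2-1}\qquad\text{for } r>1 .$$

This is far above Shannon's bound $4^{-r}$ for $r$ bits per coordinate.

Linear decoding of freely chosen bits appears in vector quantization (Hagen & Hedelin, 1993), in binary factor analysis (Carreira-Perpiñán & Raziperchikolaei, 2015), and in the synthesis problem of frame quantization (Chou & Güntürk, 2016). The correct exponential rate is known to be attainable. The binary digits of uniformly quantized coordinates give an error of order $r4^{-r}$ (Hui & Neuhoff, 2001). For a more constrained problem, Chou and Güntürk obtain worst-case distance $\sqrt d\,2^{-(1-\eta)r}$ on the unit ball with a fast encoder, for any $\eta>0$ and large $d,r$. Sparse regression codes attain Shannon's bound, but use many more columns than bits (Venkataramanan, Joseph, & Tatikonda, 2014). To our knowledge, it has not been determined how closely a linear function of $n$ bits can approach that bound.

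In Section 2 we show that, at high gain, this is exactly the question posed by the multilayer LMSER net. In Section 3 we answer it at high rate, for Gaussian patterns with well-conditioned covariance. The relative excess over Shannon's bound is at least $(1-o(1))/(6r^3)$ in every dimension, and random tight frames attain this value in high dimension.

## 2. MULTILAYER LMSER NETS AT HIGH GAIN

### 2.1. The Net and Its Energy

Throughout, $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with

$$\det\Sigma=1,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I .\tag{1}$$

The first condition only fixes the scale. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random quantity.

A net has layers $z^{(1)},\dots,z^{(K)}$, and $z=z^{(1)}$ has $n$ units. With $z^{(0)}=x$ and $z^{(K+1)}=0$, the perception dynamics are

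$$\dot z^{(k)}=-z^{(k)}+\tanh\!\big[\beta\,(W_kz^{(k-1)}+W_{k+1}^Tz^{(k+1)}+b_k)\big].\tag{2}$$

The expression in round brackets is the *drive*. Xu's net has thresholds $b_k=0$. After rescaling the weights and thresholds, a large gain $\beta$ is equivalent to a strong input at fixed gain. The dynamics decrease the energy (Cohen & Grossberg, 1983; Hopfield, 1984)

$$\mathcal E=\frac1\beta\sum_{k,i}\Phi(z^{(k)}_i)-\sum_k z^{(k)}\cdot(W_kz^{(k-1)}+b_k),$$

$$\Phi(m)=\int_0^m\operatorname{artanh}u\,du=\frac{m^2}2+\frac{m^4}{12}+\frac{m^6}{30}+\frac{m^8}{56}+\cdots .\tag{3}$$

A *stable state* is a local minimum of $\mathcal E$. The reconstruction is $\hat x=W_1^Tz$, and the *error* is $d^{-1}\mathbb E|x-\hat x|^2$. For a $d\times n$ matrix $A$, put

$$D(A)=\frac1d\,\mathbb E\min_{z\in\{\pm1\}^n}|x-Az|^2,\qquad D_n=\inf_AD(A).$$

The points $Az$ are the *codewords*.

### 2.2. Stable States: The Reconstruction Becomes Digital

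One might hope that feedback could hold the first layer in its analog range. The first theorem shows that stability prevents any gain from this, even when the weights are tuned to $\beta$.

**THEOREM 1.** *Fix $d$, $\Sigma$, the depth and all the widths. Let the weights and thresholds depend arbitrarily on $\beta$, and choose a stable state measurably for each $x$. Then the lower limit of the error as $\beta\to\infty$ is at least $D_n$.*

*Proof.* The real field with exponentiation is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3, 6, 7). A definable family of nonempty sets has a definable choice function. In a definable family of functions of one variable, each domain splits into at most $N_0$ points and open intervals on which the function is $C^1$, with $N_0$ independent of the parameters.

Fix $R,\epsilon>0$ and a coordinate $k$. Let $\mathcal B$ be the set of patterns having a stable state with

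$$|\hat x_k|\le R,\qquad \sum_i(W_1)_{ik}^2(1-z_i^2)>\epsilon .$$

This condition is definable jointly in the state, $x$, $\beta$, the weights and the thresholds. Choose such a state $Z$ definably. Each line parallel to $e_k$ then meets $\mathcal B$ in at most $N_0$ points and intervals on which $Z$ is $C^1$.

On such an interval, differentiation of $\nabla\mathcal E=0$ gives $\mathcal HZ'=(W_1e_k,0,\dots,0)$, where the Hessian $\mathcal H$ is positive semidefinite. There are no connections within a layer, so its first diagonal block is $\Lambda=\operatorname{diag}[1/(\beta(1-z_i^2))]$. With $v=(\Lambda^{-1}W_1e_k,0,\dots,0)$ we obtain

$$\frac{d\hat x_k}{dx_k}=Z'\cdot\mathcal HZ'\ge2v\cdot\mathcal HZ'-v\cdot\mathcal Hv=\beta\sum_i(W_1)^2_{ik}(1-z_i^2)>\beta\epsilon .$$

Each interval therefore has length at most $2R/(\beta\epsilon)$. The conditional density of $x_k$ given the other coordinates is bounded, so $\Pr(x\in\mathcal B)=O(1/\beta)$, uniformly in the weights and thresholds.

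Take a sequence $\beta\to\infty$ along which the error is bounded. Then $\hat x$ is bounded in probability. Hence, with $\operatorname{sign}0=1$,

$$|\hat x-W_1^T\operatorname{sign}z|^2\le n\sum_{i,k}(W_1)_{ik}^2(1-z_i^2)\to0\quad\text{in probability}.$$

Let $f_\beta$ be the distance to the set $W_1^T\{\pm1\}^n$. We have shown that $f_\beta(\hat x)\to0$ in probability. It follows that $f_\beta(0)$ is bounded, and so $f_\beta(x)\le C+|x|$. Thus

$$(f_\beta(x)-|x-\hat x|)_+\le\min\{f_\beta(\hat x),\,C+|x|\}\to0\quad\text{in }L^2 .$$

Since $\mathbb Ef_\beta(x)^2\ge dD_n$, the theorem follows. Q.E.D.

### 2.3. Top-Down Feedback: Selecting the Nearest Codeword

The bound of Theorem 1 can be approached, both by energy minimization and by the dynamics themselves.

**THEOREM 2.** *Let $A$ be any $d\times n$ matrix, and let $W_1=A^T$.*

*(a) There is a two-layer net without thresholds, with $n(n-1)/2$ second-layer units, whose error at the global minimum of $\mathcal E$ tends to $D(A)$ as $\beta\to\infty$.*

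*(b) For every $\epsilon>0$ there is a three-layer net with thresholds, with at most $2^n+1$ units in each upper layer, such that the following holds for all large $\beta$. Started from zero, eqn (2) converges to a stable state with probability at least $1-\epsilon$, and the upper limit of the error as $t\to\infty$ is at most $D(A)+\epsilon$.*

*Proof.* (a) Let $G=A^TA$. For each $i<j$, take a second-layer unit with weight vector $|G_{ij}|e_i-G_{ij}e_j$. As $\beta\to\infty$, the first term of $\mathcal E$ vanishes uniformly. Minimizing the rest over the second layer leaves

$$-x\cdot Az-\sum_{i<j}\big|\,|G_{ij}|z_i-G_{ij}z_j\big| .$$

This function is concave on $[-1,1]^n$, so each minimizer is a convex combination of minimizing vertices. At a vertex the summand equals $|G_{ij}|-G_{ij}z_iz_j$, so the function equals $\frac12|x-Az|^2$ plus a term independent of $z$. For almost every $x$ the nearest codeword is unique, and $\hat x$ therefore converges to it. Dominated convergence proves (a).

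(b) Choose one sign vector $c$ for each distinct codeword, and put $y=A^Tx$. The nearest codeword maximizes the score $s_c(y)=c\cdot y-\frac12|Ac|^2$.

Since $\hat x$ is always bounded in terms of $A$, it suffices to treat a compact set $\mathcal K$ of patterns, of probability sufficiently close to one, on which the maximizer $c^*$ is unique. Take $M$ so large that on $\mathcal K$ we have $|y_i|\le M/8$, and $c^*$ is also the unique maximizer of $s_c(\tilde y)$, where $\tilde y_i=y_i/(1+2y_i/M)$.

First replace $\tanh(\beta\,\cdot)$ by the sign function, allowing any value in $[-1,1]$ at zero. Put a clock unit in each upper layer. Give it a threshold exceeding its total absolute weight, so that its activity is $1-e^{-t}$. Using these clocks and the thresholds, we can add any function $a+be^{-t}$ to the drive of any other unit.

For each $c$, take one unit in layer 2 and one in layer 3. Denote their activities, increased by $1-e^{-t}$, by $g_c$ and $h_c$. These variables start at zero, stay there while their drives are negative, and approach 2 while their drives are positive. Choose the drives

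$$\begin{aligned}
z:&\quad y+M(\tfrac12-e^{-t})\mathbf 1+M\textstyle\sum_cg_c\,c,\\
g_c:&\quad M\psi_c+L\big(h_c-\textstyle\sum_{c'\ne c}h_{c'}\big),\\
h_c:&\quad L\big(g_c-\textstyle\sum_{c'\ne c}g_{c'}-\delta\big),
\end{aligned}$$

$$\psi_c=c\cdot\big(z-(1-3e^{-t})\mathbf 1\big)-\tfrac4Me^{-t}|Ac|^2+B(\tfrac14-e^{-t}).$$

The weights are symmetric and join adjacent layers only. Since $|z_i|\le1$ and $|\dot z_i|\le2$, we can choose $B$ so that every $\psi_c$ is strictly increasing on $[0,\ln6]$, negative at $\ln 3$ and positive at $\ln5$.

Until some $\psi_c$ reaches zero, all $g_c$ and $h_c$ vanish. The drive of $z_i$ turns positive when $e^{-t}=\frac12+y_i/M$, which is before $t=\ln3$. After all these switches, integration gives

$$z=(1-3e^{-t})\mathbf 1+\tfrac8Me^{-t}\tilde y,\qquad \psi_c=\tfrac8Me^{-t}s_c(\tilde y)+B(\tfrac14-e^{-t}).$$

So $\psi_{c^*}$ reaches zero first, at a time $t^*<\ln 5$. By compactness and the bound on $\dot z$, there is $\tau\in(0,\frac12\ln\frac65)$, independent of $x\in\mathcal K$, $L$ and $\delta$, such that all other $\psi_c$ stay negative until $t^*+2\tau$.

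Put $\delta=2(1-e^{-\tau})$, and take $L$ with $L\delta>M\sup|\psi_c|$. Then $g_{c^*}$ reaches $\delta$ at $t^*+\tau$, and $h_{c^*}$ reaches $\delta$ at $t^*+2\tau$. From then on these two units have positive drives, and all other $g_c,h_c$ have negative drives. The drive of $z$ tends to $y+\frac M2\mathbf 1+2Mc^*$, whose sign is $c^*$. Thus the whole state tends, uniformly on $\mathcal K$, to a vertex with $z=c^*$ at which each drive is nonzero and has the sign of its unit.

Now take a small box at that vertex on which the drives are bounded away from zero. For large $\beta$, the map from the state to the tanh terms of eqn (2) is a contraction of this box into itself. A trajectory entering the box converges to the fixed point. This point tends to the vertex as $\beta\to\infty$, and it is stable because the diagonal of $\mathcal H$ tends to infinity there.

Finally, by the Arzelà–Ascoli theorem, any sequence of trajectories with $\beta\to\infty$ and $x\in\mathcal K$ has a subsequence converging on bounded time intervals to a solution of the sign system. So for large $\beta$ all these trajectories enter their boxes. Q.E.D.

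The use of $|x-Az|^2$ as a network energy is due to Tank and Hopfield (1986), who used lateral connections. Clocked computation by continuous-time symmetric nets was developed by Šíma and Orponen (2003).

## 3. THE SHARP GAP TO SHANNON'S BOUND

It remains to evaluate $D_n$. Let $\alpha=1/r$. Constants $C,c>0$ may depend on $\kappa$, but not on $d,n,\Sigma$ or $A$. A quantity is *negligible* if it is $O(\alpha^k)$ for every $k$. The monic Hermite polynomials are denoted by $\mathrm{He}_k$.

### 3.1. The Lower Bound: Gaussian Output Costs Entropy

The idea is as follows. A sum $\sum_i z_ia_i$ of independent fair signs has fourth cumulant $-2\sum_i a_i^{\otimes4}$, and the terms cannot cancel. To reproduce a Gaussian pattern, the bits must therefore be dependent, and this wastes part of their capacity. We measure the waste by predicting each bit from a random subset of the others.

**THEOREM 3.** *For every $\kappa\ge1$ and $\epsilon>0$ there is $r_0$ such that, for all $d,n$ with $r=n/d\ge r_0$ and all $\Sigma$ satisfying eqn (1),*

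$$\ln(4^rD_n)\ge\frac{1-\epsilon}{6r^3}.$$

In this subsection, $o(1)$ refers to $r\to\infty$, uniformly in $d,\Sigma,A$. Fix $A$, and let $z=z(x)$ be the sign vector of a nearest codeword. Its entropy deficit, in nats, is $\Delta=n\ln2-H(z)$. The Gaussian maximizes differential entropy $h$ at a given second moment, so

$$H(z)\ge h(x)-h(x-Az)\ge-\tfrac d2\ln D(A).$$

Equivalently,

$$\ln(4^rD(A))\ge2\Delta/d .\tag{4}$$

We may assume that $\ln(4^rD(A))\le\alpha^3$. Then

$$D(A)\le3\cdot4^{-r},\qquad\Delta\le d\alpha^3=n\alpha^4,\tag{5}$$

and we must prove that $\Delta\ge(1-o(1))n\alpha^4/12$.

Let $\varepsilon_i$ be independent Bernoulli$(p)$ variables, independent of $x$, and put

$$F(p)=\sum_i\mathbb E\Big(\mathbb E\big[z_i\mid(\varepsilon_kz_k)_{k\ne i}\big]\Big)^2 .$$

**LEMMA 1.** *We have $\int_0^1F(p)\,dp\le2\Delta$. For every $n\times n$ matrix $M$,*

$$|\mathbb E\,z^TMz-\operatorname{tr}M|\le C\big(|M|\sqrt\Delta+\|M\|\Delta\big).\tag{6}$$

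*Proof.* Give each index an independent uniform time in $[0,1]$, and apply the entropy chain rule in the order of these times. Given that $i$ has time $p$, its predecessors form a Bernoulli$(p)$ subset of the other indices. A sign with mean $m$ has entropy $\ln2-\Phi(m)$, and $\Phi(m)\ge m^2/2$. This proves the first claim.

For uniform signs $u$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives

$$\ln\mathbb Ee^{\lambda(u^TMu-\operatorname{tr}M)}\le C\lambda^2|M|^2\qquad\text{for }|\lambda|\le c/\|M\| .$$

The relative entropy of $z$ with respect to $u$ is $\Delta$. Its variational formula yields $\lambda(\mathbb Ez^TMz-\operatorname{tr}M)\le\Delta+C\lambda^2|M|^2$. Optimize over $\lambda$ of either sign. Q.E.D.

The next lemma replaces the arbitrary matrix $A$ by an orthogonal projection.

**LEMMA 2.** *For large $r$, there are a subspace $V\subset\mathbb R^n$ of dimension at least $(1-C\alpha)d$ and a Gaussian vector $G\in V$, linear in $x$, such that every unit vector $v\in V$ satisfies*

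$$\|v\cdot(z-G)\|_2\le C2^{-r/2},\qquad|\mathbb E(v\cdot G)^2-1|\le2\alpha .$$

*Proof.* By eqn (5), the second moment matrix of $x-Az$ has at most $3d2^{-r}$ eigenvalues above $2^{-r}$. For $\theta$ in the span of its other eigenvectors,

$$\|\theta\cdot x-A^T\theta\cdot z\|_2\le\sqrt\kappa\,2^{-r/2}\|\theta\cdot x\|_2 .\tag{7}$$

So $A^T$ is injective on this span. Call its image $V_0$.

Compress $\mathbb Ezz^T-I$ to $V_0$, and suppose that $k$ of its eigenvalues exceed $\alpha$. Applying eqn (6) to the projection on their eigenvectors gives $k\alpha\le C(\sqrt{k\Delta}+\Delta)$. Hence $k\le C\Delta/\alpha^2\le C\alpha d$. The same bound holds for eigenvalues below $-\alpha$.

Let $V$ be the span of the remaining eigenvectors, and define $G$ by $v\cdot G=\theta\cdot x$ for $v=A^T\theta\in V$. For unit $v\in V$ we have $|\mathbb E(v\cdot z)^2-1|\le\alpha$, and eqn (7) gives both claims. Q.E.D.

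The following estimate is the main step.

**LEMMA 3.** *Let $P$ be the orthogonal projection on a subspace $V'\subset V$ of dimension at least $d/2$. Suppose that $\max_iP_{ii}\le\eta\le1$, and put $Q=\sum_{i,j}P_{ij}^4$. Fix $p_0>0$. Uniformly for $p\in[p_0,1]$,*

$$\big(2p^{3/2}-o(1)\big)\sqrt Q\le\big(\sqrt6+C\sqrt\eta+o(1)\big)\sqrt{F(p)}+C\eta\sqrt\Delta,\tag{8}$$

*where the constants and the $o(1)$ terms may depend on $p_0$.*

*Proof.* Put $a_j=Pe_j$, $c_j=|a_j|$ and $v_j=a_j/c_j$, omitting terms with $c_j=0$. Then $a_i\cdot a_j=P_{ij}$, $v_{ji}=P_{ij}/c_j$ and $\sum_ja_ja_j^T=P$. By convexity,

$$Q\ge\sum_jc_j^8\ge n(\dim V'/n)^4\ge n\alpha^4/16 .\tag{9}$$

Thus $\Delta\le16Q$, and $n$ times a negligible quantity is $o(Q)$. Hölder's inequality gives $\sum_j c_j^6\le n^{1/4}Q^{3/4}\le2Q/\alpha$.

The Gram matrix $(P_{ij}^2)$ of the tensors $a_i^{\otimes2}$ has row sums at most $\eta$. Writing $T[\cdot]$ for contraction with a tensor $T$ on $V'$, we obtain

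$$\sum_i|T[a_i^{\otimes2}]|^2\le\eta|T|^2,\qquad\sum_i\Big(\sum_j|P_{ij}|^3\Big)^2\le\eta Q,\tag{10}$$

the second inequality by Cauchy–Schwarz.

*Step 1: the predictor.* Let $w_i=\varepsilon_iz_i/\sqrt p$ and $\zeta=w-\sqrt p\,z$. Given $x$, the $\zeta_i$ are independent, centered and bounded by $C$, with variance $\sigma^2=1-p$. Let $\hat G=\operatorname{Cov}(PG)^{-1/2}PG$, a standard Gaussian vector in $V'$. Define

$$U_j=v_j\cdot w,\qquad\tilde U_j=v_j\cdot(\sqrt p\,G+\zeta),\qquad\hat U_j=v_j\cdot(\sqrt p\,\hat G+\zeta).$$

By Lemma 2, $\|U_j-\tilde U_j\|_2$ is negligible and $\|U_j-\hat U_j\|_2\le C\alpha$. Both $\tilde U_j$ and $\hat U_j$ have uniformly sub-Gaussian tails.

Let $L=\ln r$ and $\varphi(u)=\mathrm{He}_3(u)\chi(u/L)$, where $\chi$ is a fixed smooth function equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Then $\varphi,\varphi',\varphi''$ are bounded by $CL^3$, and $|\varphi''(u)|\le C|u|$. Our predictor of $z_i$ is

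$$g_i=\sum_jc_j^4\,v_{ji}\,\varphi(U_j-v_{ji}w_i).$$

It depends only on $(w_k)_{k\ne i}$, so

$$\sum_i\mathbb Ez_ig_i\le\sqrt{F(p)}\;\|g\|_2 .\tag{11}$$

*Step 2: its correlation with $z$.* We have

$$\sqrt p\sum_i\mathbb Ez_ig_i=\sum_i\mathbb Ew_ig_i=\sum_jc_j^4\,\mathbb E\Lambda_j,$$

where, with $\tau_i=v_{ji}w_i$,

$$\Lambda_j=U_j\varphi(U_j)+\sum_i\tau_i\big[\varphi(U_j-\tau_i)-\varphi(U_j)\big].$$

Since $\sum_i\tau_i^2\le1/p$, this expression is $CL^4$-Lipschitz in $U_j$ when the $\tau_i$ are held fixed. We may thus replace $U_j$ by $\tilde U_j$ with a negligible change in expectation. By the sub-Gaussian tails, we may then replace $\varphi$ by $\mathrm{He}_3$. With $\pi_k=\sum_i\tau_i^k$, the result is

$$\tilde\Lambda_j=\mathrm{He}_4(\tilde U_j)-3(\pi_2-1)(\tilde U_j^2-1)+3\pi_3\tilde U_j-\pi_4 .$$

Put $\Gamma_j=v_j\cdot G$, $b_j=\sum_iv_{ji}^3z_i$ and $s_j=\sum_iv_{ji}^4$. The first four Bernoulli cumulants give

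$$\begin{aligned}
\mathbb E[\mathrm{He}_4(\tilde U_j)\mid x]&=p^2\mathrm{He}_4(\Gamma_j)+4\sigma^2(1-2p)\Gamma_jb_j+\sigma^2(1-6p+6p^2)s_j/p,\\
\mathbb E[(\pi_2-1)(\tilde U_j^2-1)\mid x]&=2\sigma^2\Gamma_jb_j+\sigma^2(1-2p)s_j/p,\\
\mathbb E[\pi_3\tilde U_j\mid x]&=\Gamma_jb_j+\sigma^2s_j/p,\\
\mathbb E[\pi_4\mid x]&=s_j/p .
\end{aligned}$$

Therefore

$$\mathbb E[\tilde\Lambda_j\mid x]=p^2\big(\mathrm{He}_4(\Gamma_j)+2s_j\big)+(1-6p+8p^2)(\Gamma_jb_j-s_j).$$

Here $\mathbb E\,\mathrm{He}_4(\Gamma_j)=3(\mathbb E\Gamma_j^2-1)^2\ge0$ and $\sum_jc_j^4s_j=Q$. As $|b_j|\le1$, replacing $\Gamma_jb_j$ by $(v_j\cdot z)b_j$ has a negligible effect. Moreover,

$$\sum_jc_j^4(v_j\cdot z)b_j=z^TMz,\qquad M=PP^{\circ3},$$

where $P^{\circ3}$ is the entrywise cube. We have $\operatorname{tr}M=Q$, $|M|\le\eta\sqrt Q$ and $\|M\|\le\eta^2$. From eqn (6) and $\Delta\le16Q$ we conclude that

$$\sum_i\mathbb Ez_ig_i\ge\big(2p^{3/2}-o(1)\big)Q-C\eta\sqrt{Q\Delta}.\tag{12}$$

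*Step 3: its norm.* Taylor's formula gives $g_i=a_i\cdot B_3-w_i\,a_i^{\otimes2}\cdot B_2+\rho_i$, where

$$B_3=\sum_jc_j^3\varphi(U_j)a_j,\qquad B_2=\sum_jc_j^2\varphi'(U_j)a_j^{\otimes2},\qquad|\rho_i|\le C\sum_j|P_{ij}|^3(1+|U_j|).$$

By eqn (10),

$$\|g\|_2\le\|B_3\|_2+C\sqrt\eta\,\|B_2\|_2+C\sqrt{\eta Q}.\tag{13}$$

For any numbers $\delta_j$, both $|\sum_jc_j^3\delta_ja_j|^2$ and $|\sum_jc_j^2\delta_ja_j^{\otimes2}|^2$ are at most $\sum_jc_j^6\delta_j^2$. The first bound uses $\|P\|\le1$, and the second uses $\sum_kP_{jk}^2=c_j^2$.

Replace $\varphi(U_j)$ and $\varphi'(U_j)$ by $\mathrm{He}_3(\hat U_j)$ and $3\mathrm{He}_2(\hat U_j)$. Each replacement has $L^2$ error at most $CL^3\alpha$. So the squared $L^2$ errors in $B_3$ and $B_2$ are at most $CL^6\alpha^2\cdot2Q/\alpha=o(Q)$.

The new expressions are $S[\mathrm{He}_3(\hat U)]$ and $3S[\mathrm{He}_2(\hat U)]$, where

$$S=\sum_ja_j^{\otimes4},\qquad|S|^2=Q,\qquad\hat U=\sqrt p\,\hat G+\sum_i\zeta_ia_i .$$

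Here the Hermite tensor is the symmetric tensor defined by $\mathrm{He}_k(u)\cdot v^{\otimes k}=\mathrm{He}_k(u\cdot v)$ for unit $v\in V'$. For $k\le3$, the Hermite addition formula reads, up to symmetrization,

$$\mathrm{He}_k(\hat U)=\sum_{l=0}^k\binom klp^{(k-l)/2}\,\mathrm{He}_{k-l}(\hat G)\otimes(M_l+R_l).$$

In this formula $M_l$ is the sum of $\zeta_{i_1}\cdots\zeta_{i_l}\,a_{i_1}\otimes\cdots\otimes a_{i_l}$ over distinct indices, $R_0=R_1=0$, and

$$\begin{aligned}
R_2&=\sum_i(\zeta_i^2-\sigma^2)a_i^{\otimes2},\\
R_3&=3\sum_{i\ne j}(\zeta_i^2-\sigma^2)\zeta_j\,a_i^{\otimes2}\otimes a_j+\sum_i(\zeta_i^3-3\sigma^2\zeta_i)a_i^{\otimes3}.
\end{aligned}$$

Given $x$, the $M_l$ are mutually orthogonal, and $\mathbb E[\,|T[M_l]|^2\mid x]\le l!\,\sigma^{2l}|T|^2$ for any symmetric $T$ determined by $x$. Also $\mathbb E|S[\mathrm{He}_m(\hat G)]|^2=m!\,Q$. The part of $S[\mathrm{He}_k(\hat U)]$ containing the $M_l$ therefore has squared norm at most

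$$\sum_l\binom kl^2p^{k-l}(k-l)!\;l!\,(1-p)^l\,Q=k!\,Q .$$

In $R_2$ and $R_3$, center the last sum. Terms with different index sets are then orthogonal given $x$. Using $\sum_j|T[a_i^{\otimes2}\otimes a_j]|^2=|T[a_i^{\otimes2}]|^2$ and eqn (10), we see that these terms contribute at most $C\sqrt{\eta Q}$ to the norm.

The conditional mean of the last sum is a bounded multiple of $\sum_iz_ia_i^{\otimes3}$. It occurs only for $k=l=3$, and its contraction with $S$ is $PP^{\circ3}z$. By eqn (10), this has norm at most $\sqrt{\eta Q}$.

Thus $\|S[\mathrm{He}_k(\hat U)]\|_2\le(\sqrt{k!}+C\sqrt\eta)\sqrt Q$, and eqn (13) gives

$$\|g\|_2\le(\sqrt6+C\sqrt\eta+o(1))\sqrt Q .$$

Together with eqns (11) and (12), this proves eqn (8). Q.E.D.

*Proof of Theorem 3.* We use Lemma 3 twice. First take $V'=V$ and $\eta=1$. By Lemma 1, some $p\in[\frac12,1]$ has $F(p)\le4\Delta$. Hence $Q\le C\Delta\le Cd\alpha^3$, and at most $Q/\alpha^2\le C\alpha d$ indices have $P_{ii}>\sqrt\alpha$.

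Next let $V'$ consist of the vectors of $V$ that vanish at those indices. Its dimension is at least $(1-C\alpha)d$. Passing to a subspace cannot increase a diagonal entry of the projection, so we may now take $\eta=\sqrt\alpha$. For this projection, eqn (8) and $\Delta\le16Q$ give

$$F(p)\ge\big(\tfrac23p^3-o(1)\big)Q\qquad(p_0\le p\le1).$$

By eqn (9), $Q\ge(1-C\alpha)^4n\alpha^4$. Integration and Lemma 1 now yield

$$\Delta\ge\big(1-p_0^4-o(1)\big)\frac{n\alpha^4}{12}.$$

Choose $p_0^4<\epsilon$ and apply eqn (4). Q.E.D.

The random-order chain rule in Lemma 1 is the device behind the area theorem of coding theory (Ashikhmin, Kramer, & ten Brink, 2004). The leave-one-out expansion in Step 2 is in the manner of Stein's method.

### 3.2. The Upper Bound: Random Tight Frames

**THEOREM 4.** *For every $\kappa\ge1$ there are $C$ and $r_0$ with the following property. If $d\to\infty$, $n/d\to r\ge r_0$, and the covariances satisfy eqn (1), then*

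$$\limsup\,\ln(4^rD_n)\le\frac1{6r^3}+\frac C{r^4}.$$

We first find an analog state that reconstructs the pattern and has nearly maximal entropy. We then show that one of its roundings is accurate. The use of a second moment after conditioning on an approximate mean state follows Bolthausen (2019) and Ding and Sun (2019). Its combination with concentration goes back to Frieze (1990).

*Proof.* Here $\alpha=1/r$ is small and fixed, and $o(\cdot)$ refers to $n\to\infty$. Take $A=\Sigma^{1/2}O$, where $O$ is a uniformly random $d\times n$ matrix with orthonormal rows. Put

$$\xi=\Sigma^{-1/2}x,\qquad |v|_\Sigma=|\Sigma^{1/2}v|,\qquad f=\min_z|\xi-Oz|_\Sigma .$$

The function $f$ is $\sqrt\kappa$-Lipschitz in $\xi$, and $\mathbb E(|\xi|-\sqrt d)^2$ is bounded. So we may fix $\xi$ with $|\xi|^2=d$. All estimates below are uniform in $\xi$ and $\Sigma$.

As a function of $O$, $f$ is $\sqrt{\kappa n}$-Lipschitz. Concentration on $SO(n)$ (Meckes, 2019, Chapter 5) gives

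$$\Pr(|f-\mathbb Ef|>s)\le2e^{-cs^2}.\tag{14}$$

It therefore suffices to establish the desired bound on $f$ with probability $e^{-o(n)}$.

*Step 1: the analog state.* The vector $y=O^T\xi$ is uniform on the sphere of radius $\sqrt d$, and $Oy=\xi$. Let $h(t)$ be

$$t-\tfrac13(1-\alpha)(t^3-3\alpha t)$$

clipped to $[-\frac14,\frac14]$. Applying $h$ coordinatewise, let $u$ be the projection of $(h(y)-y)/(1-\alpha)$ on $y^\perp$. With $P=O^TO$, put

$$m'=y+(I-P)u .$$

Then $Om'=\xi$. Let $m$ be $m'$ clipped coordinatewise to $[-\frac12,\frac12]$.

Given $y$, the restriction of $P$ to $y^\perp$ is a uniform projection of rank $d-1$. Hence

$$(I-P)u=bu+\sqrt{b(1-b)}\,|u|\,\omega,$$

where $b\to1-\alpha$ in probability and $\omega$ is uniform on the unit sphere of $\{y,u\}^\perp$. Represent $y$ and $\omega$ by normalized Gaussian vectors. By the law of large numbers, the empirical distribution of $m'$ converges in probability, together with its second moment, to the law of

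$$h(Y)-(1-\alpha)\lambda Y+\nu\sqrt{\alpha(1-\alpha)}\,G' .$$

Here $G,G'$ are independent standard normal variables and $Y=\sqrt\alpha\,G$. The numbers $\lambda$ and $\nu^2$ are the coefficient and residual variance in the regression of $(h(Y)-Y)/(1-\alpha)$ on $Y$.

The clipping in $h(Y)$ occurs with probability at most $e^{-c/\alpha}$. So $\lambda$ and $\nu^2-\frac23\alpha^3$ are negligible. In particular, the limit variable differs from $h(Y)$ by a centered Gaussian of variance $O(\alpha^4)$. Thus, with probability tending to one,

$$|m-m'|^2\le ne^{-c/\alpha^4}.\tag{15}$$

Let $M$ have the limiting empirical law of $m$. Up to an error negligible in every $L^k$,

$$M=\sqrt\alpha\,G-\tfrac13(1-\alpha)\alpha^{3/2}\mathrm{He}_3(G)+\sqrt{\tfrac23(1-\alpha)}\;\alpha^2G' .$$

We have $\mathbb EG^3\mathrm{He}_3(G)=6$, $\mathbb EG^5\mathrm{He}_3(G)=60$ and $\mathbb EG^2\mathrm{He}_3(G)^2=42$. Hence, with errors $O(\alpha^5)$,

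$$\begin{aligned}
q:=\mathbb EM^2&=\alpha+\tfrac23\alpha^3-\tfrac23\alpha^4, &\mathbb EM^4&=3\alpha^2-8\alpha^3+36\alpha^4,\\
\mathbb EM^6&=15\alpha^3-120\alpha^4, &\mathbb EM^8&=105\alpha^4 .
\end{aligned}$$

Since $|M|\le\frac12$ and $\mathbb EM^{10}=O(\alpha^5)$, eqn (3) gives

$$\mathbb E\Phi(M)=\frac\alpha2+\frac{\alpha^2}4+\frac{\alpha^3}6+\frac{13\alpha^4}{24}+O(\alpha^5).$$

Also $\frac\alpha2\ln(1-q)=\frac\alpha2\ln(1-\alpha)-\frac13\alpha^4+O(\alpha^5)$. The first three orders therefore cancel in

$$\ell:=\mathbb E\Phi(M)+\frac\alpha2\ln(1-q)+\frac{1-\alpha}2\ln(1-\alpha)=\frac{\alpha^4}{12}+O(\alpha^5).$$

Define the target error $D$ by

$$\ln(4^rD)=\frac2\alpha(\ell+2\alpha^5)=\frac{\alpha^3}6+O(\alpha^4).\tag{16}$$

*Step 2: the first moment.* Reveal in turn $O^T\xi$, $Ou$ and $O^T(Ou)$. These determine $m$ and the three-dimensional $P$-invariant space $E=\operatorname{span}(y,u,Pu)$. They are unchanged when $O$ is multiplied on the right by an orthogonal map fixing $E$ pointwise. Conditionally, the restriction $O':E^\perp\to(OE)^\perp$ is therefore again uniform with orthonormal rows. Its dimensions are $d'=d-2$ and $n'=n-3$. We work on an event of probability tending to one on which the limits of Step 1 hold.

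Let $\mu$ be the product law on $\{\pm1\}^n$ with mean $m$. The component of $z-m$ in $E$ has mean square at most 3. By this and the law of large numbers, there is a set $\mathcal Z$ with $\mu(\mathcal Z)\to1$ on which that component has norm at most $n^{1/4}$, and

$$|z-m|^2=n(1-q+o(1)),\qquad\ln\mu(z)=-n\big(\ln2-\mathbb E\Phi(M)+o(1)\big).$$

Let $w(z)$ be the normalized projection of $z-m$ on $E^\perp$. Define

$$\mathcal B=\Big\{v\in(OE)^\perp:|v|_\Sigma^2\le\frac{\alpha D}{1-q}\Big\},\qquad N=\sum_{z\in\mathcal Z}\mu(z)\,\mathbf 1\{O'w(z)\in\mathcal B\}.$$

If $N>0$, then eqn (15) and $Om'=\xi$ give

$$f/\sqrt d\le\sqrt D+e^{-c/\alpha^4}+o(1).\tag{17}$$

We use the densities of blocks of a random orthogonal matrix (Eaton, 1989, Chapter 7). The image under $O'$ of a unit vector has density

$$\gamma\,(1-|v|^2)_+^{(n'-d'-2)/2},\qquad\gamma=\frac{\Gamma(n'/2)}{\pi^{d'/2}\,\Gamma((n'-d')/2)} .$$

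The images of two orthonormal vectors have joint density

$$\gamma'\det\big(I_2-\operatorname{Gram}(v,v')\big)^{(n'-d'-3)/2}$$

on the set where this matrix is positive definite. Here $\gamma'$ is $\gamma$ times the same constant with $n'$ replaced by $n'-1$, so $\gamma'\le\gamma^2$.

By eqn (1) and eigenvalue interlacing, the volume of $\mathcal B$ is within a factor $\kappa$ of that of the Euclidean ball with the same radius. Also $|v|^2\le C\alpha D$ on $\mathcal B$. For $p_1=\Pr(O'w(z)\in\mathcal B)$, Stirling's formula gives

$$\frac1n\ln p_1\ge\frac\alpha2\ln\frac D{1-q}-\frac{1-\alpha}2\ln(1-\alpha)-C\alpha D-o(1).$$

Since $D$ is negligible, eqn (16) implies, for large $n$,

$$\mu(z)\le p_1e^{-n\alpha^5}\quad(z\in\mathcal Z),\qquad\mathbb EN=(1-o(1))p_1 .\tag{18}$$

*Step 3: the second moment.* For small $\alpha$, a Hamming ball of radius $\alpha^6n$ has at most $e^{n\alpha^5}$ points. By eqn (18), pairs $z,z'$ within this distance contribute at most $p_1^2$ to $\mathbb EN^2$.

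For the other pairs in $\mathcal Z$, put

$$t=w(z)\cdot w(z')=\frac{(z-m)\cdot(z'-m)}{n(1-q)}+o(1).$$

We have $|z-z'|^2\ge4\alpha^6n$. We also have $|z+z'-2m|^2\ge4|m|^2$, because $|m_i|\le\frac12$. Hence $1-t^2\ge\alpha^6$ for large $n$.

Let $\rho(v)=\gamma(1-|v|^2)_+^{(n'-d'-3)/2}$. The joint density above is at most $\rho(v)\rho(v')$, and $\int_{\mathcal B}\rho\le2p_1$. So the probability that both $O'w(z)$ and $O'w(z')$ lie in $\mathcal B$ is at most

$$\int_{\mathcal B}\rho(v)\int_{(\mathcal B-tv)/\sqrt{1-t^2}}\rho(v')\,dv'\,dv\le4p_1^2(1-t^2)^{-d/2}.$$

For this inequality we first centered the inner domain, which can only increase the integral of a radially decreasing function over a translate of a symmetric convex set (Anderson, 1955). We then rescaled it to $\mathcal B$.

By convexity, $-\ln(1-t^2)\le7t^2\ln(1/\alpha)$ in our range. For small $\alpha$ it follows that $(1-t^2)^{-d/2}\le e^{nt^2/16}$. On the other hand, Hoeffding's inequality, applied given $z$, shows that the pairs with $|t|\ge s$ have $\mu\otimes\mu$-measure at most $e^{-ns^2/8+o(n)}$, uniformly in $s\in[0,1]$. Therefore $\mathbb EN^2\le e^{o(n)}p_1^2$, and

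$$\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge e^{-o(n)} .$$

By eqns (14) and (17), $\limsup d^{-1}\mathbb Ef^2\le(\sqrt D+e^{-c/\alpha^4})^2$. The ratio $e^{-c/\alpha^4}/\sqrt D$ is negligible. After averaging over $\xi$, some $O$ does at least as well as the average, and eqn (16) completes the proof. Q.E.D.

### 3.3. Further Remarks

1. The nearest codeword is the best choice for a given decoder. Theorem 3 therefore applies to every autoencoder with $n$ sign-valued code units and a linear decoder, however deep or recurrent its encoder is.
2. In terms of rate, linear decoding costs $(1+o(1))/(12r^3)$ nats per coordinate in high dimension. The lower bound obtains the constant $1/12$ from $\frac12\int_0^1\frac23p^3\,dp$. The upper bound obtains it by a separate calculation, as $\frac{13}{24}-\frac18-\frac13$.
3. The nets of Theorem 2(b) are exponentially wide. For white patterns and a fixed rate and tolerance, one can instead repeat a fixed net on disjoint blocks of coordinates. The size is then linear in $d$, with a very large constant.

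## 4. CONCLUSIONS

At high gain, the least error of LMSER nets equals that of the best linear function of their first-layer bits. The upper layers matter because they can choose these bits jointly. On white Gaussian patterns this lowers the error from order $1/r$ to order $4^{-r}$. For all Gaussian patterns satisfying eqn (1), the least error is

$$4^{-r}\left(1+\frac{1+o(1)}{6r^3}\right)$$

when the gain, the dimension and the rate tend to infinity in that order. The remaining excess is forced by the fourth cumulant of a sign, and no encoder can remove it.

We have not shown that the LMSER learning rule finds such weights, or that the two-layer net of Theorem 2(a) reaches its global minimum by its own dynamics. The exact error at small rates also remains open. In particular, we do not know whether feedback can improve on the one-layer value $1-2r/\pi$ for white patterns when $r\le1$.

## REFERENCES

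Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**, 170–176.

Ashikhmin, A., Kramer, G., & ten Brink, S. (2004). Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, **50**, 2657–2673.

Baldi, P., & Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, **2**, 53–58.

Bolthausen, E. (2019). A Morita type proof of the replica-symmetric formula for SK. In *Statistical mechanics of classical and disordered systems*. Springer.

Carreira-Perpiñán, M. Á., & Raziperchikolaei, R. (2015). Hashing with binary autoencoders. arXiv:1501.00756.

Chou, E., & Güntürk, C. S. (2016). Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. *Constructive Approximation*, **44**, 1–22.

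Cohen, M. A., & Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, **13**, 815–826.

Ding, J., & Sun, N. (2019). Capacity lower bound for the Ising perceptron. *Proceedings of the 51st ACM Symposium on Theory of Computing*.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Eaton, M. L. (1989). *Group invariance applications in statistics*. Institute of Mathematical Statistics.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, **81**, 171–175.

Hagen, R., & Hedelin, P. (1993). Robust vector quantization by linear mappings of block codes. *Proceedings of the IEEE International Symposium on Information Theory*, 171.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences, USA*, **81**, 3088–3092.

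Hui, D., & Neuhoff, D. L. (2001). Asymptotic analysis of optimal fixed-rate uniform scalar quantization. *IEEE Transactions on Information Theory*, **47**, 957–977.

Meckes, E. S. (2019). *The random matrix theory of the classical compact groups*. Cambridge University Press.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18**, no. 82.

Shevchenko, A., Kögler, K., Hassani, H., & Mondelli, M. (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2212.13468.

Šíma, J., & Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, **15**, 693–733.

Tank, D. W., & Hopfield, J. J. (1986). Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, **33**, 533–541.

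Venkataramanan, R., Joseph, A., & Tatikonda, S. (2014). Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, **60**, 3254–3264.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, **9**, 1051–1094.

Xu, L. (1993). Least mean square error reconstruction principle for self-organizing neural-nets. *Neural Networks*, **6**, 627–648.
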